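# A Nearly Tight Lower Bound for Randomized Newton-Type Methods for Monotone Linear Complementarity Problems over Irreducible Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider monotone linear complementarity problems over an irreducible symmetric cone of rank $r$, with a starting point on the central path. An algorithm may access the matrix of the problem only through Newton-type systems. Each system involves the matrix or its transpose, an arbitrary monotone scaling operator and one right-hand side, and it is solved exactly. All other computation is free. We prove that every such algorithm, even a randomized one, needs $\Omega(\sqrt r/\log^2 r)$ systems in the worst case to halve the complementarity gap. Hence, in this model, the bound $O(\sqrt r\log\frac r\varepsilon)$ of interior-point methods is optimal up to logarithmic factors for $r^{-O(1)}\le\varepsilon\le r/2$. The hard problems have well-conditioned, non-symmetric matrices. The result does not cover the non-negative orthant or the special case of linear optimization.

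**Keywords** Linear complementarity problem · Symmetric cones · Interior-point method · Randomized algorithms · Lower complexity bounds

## 1 Introduction

Let $V$ be a Euclidean Jordan algebra (EJA) of rank $r$, with identity $e$, inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and cone of squares $\mathcal K$. Let $q\in V$, and let $M:V\to V$ be linear and *monotone*, that is, $\langle x,Mx\rangle\ge0$ for all $x$. The monotone linear complementarity problem over the symmetric cone $\mathcal K$ (SCLCP) asks for

$$(x,s)\in\mathcal K\times\mathcal K,\qquad s=Mx+q,\qquad\langle x,s\rangle=0.\tag{1}$$

Interior-point methods (IPMs) for (1) were developed by Kojima et al. [3] for the semidefinite cone and by Faybusovich [4] for symmetric cones. From the central point $(e,e)$, short-step methods reach a gap $\langle x,s\rangle\le\varepsilon$ after $O(\sqrt r\log\frac r\varepsilon)$ Newton systems. Peng et al. [6] and Bai et al. [7] obtained new search directions from kernel functions. Lesaja and Roos [1] extended this approach to (1), using the scaling of Nesterov and Todd [5]. None of their ten kernel functions gives an exponent of $r$ below $\frac12$. This raises the question of whether any other use of Newton systems can do better.

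The classical lower bounds do not answer it. Todd and Ye [8] proved a bound with exponent $\frac13$ for a class of long-step methods. Deza et al. [9] and Allamigeon et al. [10] constructed central paths that are hard to follow. These results restrict the trajectory of the algorithm. On the other hand, a change of barrier [11, 12] or special structure of $M$ [13] can reduce the number of systems, and [11] makes use of random right-hand sides. Information-based lower bounds allow arbitrary trajectories. They are known for first- and second-order oracles [14–16] and for matrix–vector products [17, 18]. A Newton system, however, may be arbitrarily ill-conditioned, and its solution depends on all of $M$.

In this paper we determine the exponent for irreducible cones, allowing randomization. In each iteration the algorithm may solve one system with matrix $M+H$ or $M^T+H$, where $H$ is any monotone map. We show that $\Omega(\sqrt r/\log^2r)$ iterations are needed to reduce the gap from $r$ to $r/2$. We know of no published bound of this order for randomized algorithms in such a model.

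The hard problem hides a chain of about $\sqrt r/\log r$ pairs of random rank-one matrices. Roughly speaking, the Cayley transform of $M$ maps the sum of each pair to the difference of the next pair, and any point with half the initial gap is correlated with the last pair. The chain is masked by a random partial isometry. Hidden chains go back to Nemirovski and Yudin [14], and randomly oriented ones are used in [15]. Likelihood ratios for planted directions appear in [17], and the invariance of random orthogonal matrices under adaptive queries is used in [18]. The level at which a hidden matrix becomes visible is suggested by the phase transition in [19]. Our main tasks are to keep the chain hidden almost up to that level and to handle exact linear solves.

The paper is organized as follows. Section 2 collects auxiliary facts, and Sect. 3 defines the class of methods. The hard problems are constructed in Sect. 4. Matrix–vector products are analyzed in Sect. 5, and Newton systems are reduced to them in Sect. 6. The main theorem is proved in Sect. 7. Section 8 contains concluding remarks.

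## 2 Preliminaries

The irreducible symmetric cones of rank $r\ge4$ are the cones of positive semidefinite Hermitian matrices over the reals, the complex numbers and the quaternions (Chap. V in [2]). Except in Sects. 3 and 7, $V=\mathbf S^r$ is the algebra of real symmetric matrices. We put $V_0:=e^\perp$ and $n:=\dim V_0\le r^2$. A unit vector $u\in\mathbf R^r$ defines the unit vector

$$\hat u:=(1-1/r)^{-1/2}\,(uu^T-e/r)\in V_0.$$

We write $\|\cdot\|$ for the Euclidean (Frobenius) norm of a vector or an element of $V$, and for the operator norm of a linear map. For $x\in V$, $\|x\|_\infty$ is the largest absolute eigenvalue. The orthogonal projection onto a subspace $F$ is $\Pi_F$.

The letters $C,c$ denote positive absolute constants that may change from line to line, and $r$ is always sufficiently large. An event is *negligible* if its probability is $O(r^{-a})$ for every $a$. All such estimates are uniform over the algorithms considered.

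**Lemma 2.1** *Let $\zeta$ be uniform on the unit sphere of $\mathbf R^d$, $d\ge3$.*

- (i) $\mathbb E\exp\langle a,\zeta\rangle\le\exp(\|a\|^2/(2d))$ *for all $a$.*
- (ii) *If $f$ is 1-Lipschitz, then* $\mathbb P(|f(\zeta)-\mathbb Ef(\zeta)|>t)\le2\exp(-cdt^2)$.
- (iii) *A coordinate of $\zeta$ has density at most $\sqrt d\exp(-(d-3)t^2/2)$ at $t$.*
- (iv) *A cap of angular radius $\arcsin t$ has probability between $t^{d-1}/(\pi d)$ and $t^{d-1}/2$.*

*Proof* Parts (i)–(iii) are standard; see [20]. The probability in (iv) is $\int_0^{\arcsin t}\sin^{d-2}\phi\,d\phi$ divided by $\int_0^\pi\sin^{d-2}\phi\,d\phi$. Substitute $\sin\phi=t\sin\psi$ in the numerator and use $\cos\psi\le\cos\phi\le1$. □

We use three more facts from [20].

- The unit sphere of $\mathbf R^d$ has a $t$-net with at most $(1+2/t)^d$ points.
- A $d\times d$ matrix with independent standard normal entries has norm above $2\sqrt d+t$ with probability at most $2\exp(-ct^2)$.
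- If $g$ is standard normal in $\mathbf R^r$, $x\in V$ and $\tau\ge1$, then $|g^Txg-\operatorname{tr}x|\le C\tau\|x\|$ except with probability $2\exp(-\tau)$. This is a case of the Hanson–Wright inequality.

The next lemma follows from the invariance of Haar measure. It can be applied repeatedly to adaptively chosen vectors.

**Lemma 2.2** *Let $R$ be uniform among the orthogonal maps with prescribed values on a subspace $Y$, and let $v\perp Y$ be a unit vector. Then $Rv$ is uniform on the unit sphere of $(RY)^\perp$. Given $Rv$, the map $R$ is uniform among those with the known values on $Y+\mathbf Rv$. The same holds for $R^T$.*

**Lemma 2.3** *If $\|\Pi_E\Pi_F\|\le\frac12$, then $\|\Pi_{E+F}v\|\le2(\|\Pi_Ev\|+\|\Pi_Fv\|)$ for all $v$.*

*Proof* If $a\in E$, $b\in F$ and $\|a+b\|=1$, then $\|a\|,\|b\|\le2$. □

For $Q\in V_0$, let $\mu_Q$ be the distribution on the unit sphere of $\mathbf R^r$ with density proportional to $\exp(u^TQu)$. This is the Bingham distribution [21].

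**Lemma 2.4** *Let $\|Q\|_\infty\le\vartheta r$ with $\vartheta\le\frac1{10}$, let $F\subset V_0$ be a subspace of dimension $k$, and let $\tau\ge1$. Outside a set of $\mu_Q$-measure at most $C\sqrt r\,5^k\exp(-\tau)$, one has*

$$\|\Pi_F\hat u\|\le C\Big(\frac{\|\Pi_FQ\|}{r^2}+\frac{\vartheta^2}{\sqrt r}+\frac\tau r\Big).$$

*Proof* Choose $\ell$ with $|\ell-r|\le2\vartheta r$ such that $\Sigma:=(\ell e-2Q)^{-1}$ has trace 1. The eigenvalues of $\Sigma$ lie in $[\frac1{2r},\frac2r]$. Let $g\sim N(0,\Sigma)$. Given $\|g\|^2=\rho$, the direction of $g$ has law $\mu_{\rho Q}$.

The variable $\|g\|^2$ is a sum of $r$ independent scaled $\chi^2$ variables. It has mean 1 and standard deviation of order $r^{-1/2}$. By the Berry–Esseen theorem (Sect. XVI.5 in [22]), its distribution function is within $Cr^{-1/2}$ of the corresponding normal one. So, for a large absolute constant $a$, it lies in $[1,1+a/r]$ with probability at least $r^{-1/2}$. For $\rho$ in this interval, $\mu_Q\le C\mu_{\rho Q}$. Hence, for every set $\mathcal B$,

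$$\mu_Q(\mathcal B)\le C\sqrt r\;\mathbb P\big(g/\|g\|\in\mathcal B,\ \|g\|\ge1\big),$$

and it suffices to bound $\|\Pi_F(gg^T)\|$. The identity $\Sigma=e/\ell+2Q/\ell^2+4Q^2\Sigma/\ell^2$ gives

$$\|\Pi_F\Sigma\|\le C\|\Pi_FQ\|/r^2+C\vartheta^2/\sqrt r.$$

The Hanson–Wright inequality, applied on a $\frac12$-net of the unit sphere of $F$, gives $\|\Pi_F(gg^T-\Sigma)\|\le C\tau/r$, except with probability $2\cdot5^k\exp(-\tau)$. □

## 3 Newton-Type Methods for SCLCP

We call (1) *centered* if $q=e-Me$. Then $(e,e)$ is on the central path and has gap $r$. A *halving point* is a pair $(x,s)\in\mathcal K\times\mathcal K$ with

$$\langle x,s\rangle\le r/2,\qquad\|s-Mx-q\|\le1/100.\tag{2}$$

A *query* consists of a linear map $D:V\to V$ with $\|D\|\le1$ and a vector $b\in V$. Its answer is the exact solution of

$$-M\Delta x+\Delta s=0,\qquad(I-D)\Delta x+(I+D)\Delta s=b.\tag{3}$$

In a *transposed query*, $M$ is replaced by $M^T$. The class of methods is shown in Fig. 1.

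> **Input:** the cone $\mathcal K$; a source of randomness; a number of iterations $t$.
>
> **for** $i:=1$ **to** $t$ **do**
>
> - choose $D$ with $\|D\|\le1$, a vector $b$, and one of $M$, $M^T$;
> - receive the solution of (3).
>
> **Output:** a pair $(x,s)$.
>
> All choices, and the output, are arbitrary measurable functions of the randomness and the earlier answers.

**Fig. 1** Generic Newton-type method for SCLCP

The choice $D=-I$ gives products with $M$ and $M^T$, so $q$ costs one query. If $H$ is monotone, then $D=(I+H)^{-1}(I-H)$ has norm at most 1, and (3) becomes

$$(M+H)\Delta x=\tfrac12(I+H)b.$$

The kernel-based IPM of [1] is the case $H=P(w)^{-1}$, where $P(w)$ is the quadratic representation of the Nesterov–Todd scaling point. The kernel function only determines $b$. Figure 1 also covers predictor–corrector, higher-order and infeasible variants, each right-hand side being counted once.

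It is convenient to use the Cayley transform $A:=(I-M)(I+M)^{-1}$ and the variables $p:=\Delta x+\Delta s$, $z:=\Delta x-\Delta s$. Then (3) reads

$$z=Ap,\qquad p=b+Dz,\tag{4}$$

with $A^T$ in place of $A$ for a transposed query. Since $4\langle\Delta x,\Delta s\rangle=\|p\|^2-\|z\|^2$, the map $M$ is strictly monotone exactly when $\|A\|<1$. In that case (4) has a unique solution. All our hard problems are of this kind.

## 4 A Family of Hard Problems

We use three small absolute constants $\eta,\delta,c_0$, chosen in this order. In Sects. 4 and 5 and in Sect. 6.1, the constants $C,c$ do not depend on them. Put

$$T:=\lfloor c_0\sqrt r/\log r\rfloor,\qquad N:=2T,\qquad m:=\lfloor\eta n\rfloor.$$

Draw independent pairs $(u_j,U_j)$, $j=1,\dots,N$. Here $u_j$ is uniform on the unit sphere of $\mathbf R^r$, and $U_j$ is uniform on the cap of the unit sphere of $V_0$ with center $\hat u_j$ and angular radius $\arcsin r^{-3}$. Thus $\|U_j-\hat u_j\|\le2r^{-3}$. Let $W_1,\dots,W_N$ be the Gram–Schmidt orthonormalization of $U_1,\dots,U_N$.

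Let $e_0,\dots,e_n$ be the standard basis of $\mathbf R^{n+1}$, and put $\mathcal E:=\operatorname{span}(e_0,\dots,e_N)$. Draw an orthogonal map $R:\mathbf R^{n+1}\to V$ uniformly, subject to

$$Re_0=-e/\sqrt r,\qquad Re_j=W_j\quad(1\le j\le N).$$

Put $f_0:=e_0$ and, for $1\le k\le T$,

$$f_k:=(e_{2k-1}+e_{2k})/\sqrt2,\qquad g_k:=(e_{2k-1}-e_{2k})/\sqrt2.$$

Define

$$J:=\sum_{k=1}^Tg_kf_{k-1}^T+\sum_{k=1}^me_{N+m+k}\,e_{N+k}^T,\qquad A_0:=RJR^T.$$

The first sum is the chain and the second is the mask. We have $J^2=0$ and $JJ^TJ=J$, and $\mathcal E$ is invariant under $J$ and $J^T$.

Finally, let $G:V\to V$ have independent standard normal entries in an orthonormal basis. With $\gamma:=1-2/r$ and $\sigma:=r^{-8}$, put

$$A:=\gamma A_0+\sigma G,\qquad M:=(I-A)(I+A)^{-1},\qquad q:=e-Me.\tag{5}$$

The *hard distribution* is the law of (5) given $\|G\|\le2r$. The complementary event is negligible, so in probability estimates we may leave $G$ unconditioned. When $\|G\|\le2r$, we have $\|A\|\le1-1/r$ and $\|A-A_0\|\le3/r$. Hence $M$ is strictly monotone. Moreover, $M^{\pm1}=I\mp2A_0+O(1/r)$, so $\|M\|,\|M^{-1}\|\le4$.

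Let $\Gamma$ be the Gram matrix of the $U_j$, and write $U_j=\sum_{k\le j}L_{jk}W_k$. Let $\mathcal G_0$ be the event that

$$|\Gamma_{jk}|\le\omega:=\frac{11\log r}{r}\qquad\text{for all }j\ne k.$$

**Lemma 4.1** *One has $\mathbb P(\mathcal G_0)\ge1-r^{-3}$. On $\mathcal G_0$, all entries of $L-I$ and $L^{-1}-I$ are at most $3\omega$ in absolute value, and $\sum_ju_ju_j^T\preceq2e$.*

*Proof* We have $\Gamma_{jk}=(\langle u_j,u_k\rangle^2-1/r)/(1-1/r)+O(r^{-3})$. By Lemma 2.1(i), $\langle u_j,u_k\rangle^2>10(\log r)/r$ has probability at most $2r^{-5}$. This gives the first claim.

Since $N\omega=o(1)$, induction in the Cholesky recursion $L_{jk}L_{kk}=\Gamma_{jk}-\sum_{l<k}L_{jl}L_{kl}$ bounds the entries of $L-I$ by $2\omega$. The Neumann series then bounds those of $L^{-1}-I$. Finally, the off-diagonal entries of the Gram matrix of the $u_j$ have absolute row sums at most $N\sqrt{2\omega}=o(1)$. □

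We now show that a halving point reveals the end of the chain.

**Lemma 4.2** *Suppose that $\mathcal G_0$ holds and $\|G\|\le2r$. Let $x,s\in\mathcal K$ satisfy $\langle x,s\rangle\le0.51r$ and $\|s-Mx-q\|\le1/100$. Then*

$$\|x+s\|\le2r,\qquad\max_{j\in\{N-1,N\}}\langle U_j,x+s\rangle\ge\sqrt r/6.\tag{6}$$

*Proof* Put $p:=x+s-2e$, $z:=x-s$ and $\theta:=\operatorname{tr}(x+s)$. The residual $\varrho:=s-Mx-q$ satisfies $z+\varrho=A(p-\varrho)$, so $\|z-Ap\|\le1/50$. Since $\|z\|\le\theta$, it follows that $\|p\|^2\ge\|z\|^2-\theta/25$. Therefore

$$4\langle x,s\rangle=\|p+2e\|^2-\|z\|^2\ge4\theta-4r-\theta/25,$$

which gives $\theta\le1.53r$. Consequently $\|x+s\|\le2r$, $\|p\|\le2r$ and $\|z-A_0p\|\le7$.

Let $\alpha_k:=\langle Rf_k,p\rangle$ and $\alpha_k':=\langle Rg_k,z\rangle$. Then $\alpha_0=(2r-\theta)/\sqrt r\ge0.47\sqrt r$. Since $\langle Rg_k,A_0p\rangle=\alpha_{k-1}$,

$$\Big|\sum_{k=1}^T(\alpha_k'-\alpha_{k-1})\Big|\le7\sqrt T.$$

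On the other hand,

$$\sum_{k=1}^T(\alpha_k-\alpha_k')=\sqrt2\,\Big\langle\sum_kW_{2k},x\Big\rangle+\sqrt2\,\Big\langle\sum_kW_{2k-1},s\Big\rangle.$$

By Lemma 4.1, each of the two sums on the right is a combination of the $U_j$ with coefficients in $[-3T\omega,2]$. As $\sum_ju_ju_j^T\preceq2e$, each sum is $\succeq-CT\omega\,e$. Adding the two estimates, we obtain for small $c_0$

$$\alpha_T\ge\alpha_0-CT\log r\ge\sqrt r/4.$$

Finally, $\alpha_T=\langle Rf_T,x+s\rangle$ and $\|\sqrt2Rf_T-U_{N-1}-U_N\|\le C\sqrt N\omega=o(r^{-1/2})$. This proves (6). □

## 5 Analysis of Matrix–Vector Products

### 5.1 A Probing Game

The span $\mathcal J$ of $I,J,J^T,J^TJ,JJ^T$ is an algebra that is closed under transposition. A player, who may use private randomness, is first shown $U_1,U_2$. Put $Y_0:=\{0\}$. Round $i$, for $1\le i\le T-2$, has two steps.

1. The player chooses a unit vector $p_i\in V$ orthogonal to $e$, to $U_1,\dots,U_{2i}$ and to $RY_{i-1}$.
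2. The player is shown $y_i:=R^Tp_i$, the restriction of $R$ to $\mathcal Jy_i$, and $U_{2i+1},U_{2i+2}$. We put $Y_i:=Y_{i-1}+\mathcal Jy_i$.

The spaces $Y_i$ are $\mathcal J$-invariant, so the spaces $\mathcal Jy_i$ are mutually orthogonal. After round $i$, an index $j$ is *hidden* if $2i+2<j\le N$.

One round suffices to compute $A_0b$ and $A_0^Tb$ for any given $b\in V$. Indeed, write $b$ as a multiple of an admissible $p_i$ plus a vector in $R(Y_{i-1}+\operatorname{span}(e_0,\dots,e_{2i}))$. Then $JR^Tb$ and $J^TR^Tb$ lie in $Y_i+\operatorname{span}(e_0,\dots,e_{2i+2})$, where $R$ is known after the round.

The space $\mathcal Jy$ is spanned by the five vectors

$$J^TJy,\quad J^Ty,\quad Jy,\quad JJ^Ty,\quad y-J^TJy-JJ^Ty.\tag{7}$$

We call a unit vector $y$ *balanced* if their Gram matrix is $\succeq\frac\eta2I$. This matrix is block diagonal. It has two $2\times2$ blocks with diagonal entries $\|Jy\|^2,\|J^Ty\|^2$ and off-diagonal entry $\langle y,Jy\rangle$, and a last entry $1-\|Jy\|^2-\|J^Ty\|^2$.

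Let $\mathcal G_i$ be the event that $\mathcal G_0$ holds, that $y_1,\dots,y_i$ are balanced, and that

$$\sum_{l\le i}\langle p_l,U_j\rangle^2\le\frac{\eta\delta^2}r\qquad(1\le j\le N).\tag{8}$$

**Lemma 5.1** *On $\mathcal G_i$, one has $\|\Pi_{Y_i}e_k\|\le C\delta/\sqrt r$ for $0\le k\le N$. In particular, the Frobenius norm of $\Pi_{\mathcal E}\Pi_{Y_i}$ is $o(1)$.*

*Proof* Coordinate 0 of each $y_l$ vanishes. For $1\le k\le N$, (8) and Lemma 4.1 give $\sum_l(y_l)_k^2\le4\eta\delta^2/r$. For $k\le N$, coordinate $k$ of each vector in (7) is a combination, with bounded coefficients, of the coordinates $k'\le N$ of $y$ with $|k'-k|\le3$. Since the $y_l$ are balanced,

$$\|\Pi_{Y_i}e_k\|^2=\sum_l\|\Pi_{\mathcal Jy_l}e_k\|^2\le\frac C\eta\sum_{k'}\sum_l(y_l)_{k'}^2\le\frac{C\delta^2}r.\qquad\square$$

### 5.2 The Conditional Distribution of One Hidden Vector

Fix the player's randomness, a round $i\ge0$, and an index $j$ that is hidden after that round. We introduce an *observer* who knows all $U_k$ with $k\ne j$, the matrix $\Gamma$, and everything the player has seen up to the end of round $i$.

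Put $\xi_k:=R^TU_k=\sum_lL_{kl}e_l$. These vectors are determined by $\Gamma$. Let $\mathcal E_j$ be the span of $e_0$ and the $\xi_k$ with $k\ne j$.

Form a list $v_1,v_2,\dots$ as follows. It begins with the $\xi_k$, $k\ne j$. Then, for $l=1,\dots,i$, it continues with $y_l$, followed by vectors that complete $y_l$ to an orthonormal basis of $\mathcal Jy_l$. Apply Gram–Schmidt to the list, omitting dependent vectors, to obtain $\bar v_1,\bar v_2,\dots$. There are at most $7T$ steps. We call a step *forward* if it comes from one of the completing vectors, and *backward* otherwise. Define

$$B_h:=R\bar v_h,\qquad\beta_h:=\langle\bar v_h,\xi_j\rangle=\langle B_h,U_j\rangle,\qquad Q:=\frac n{\sqrt{1-1/r}}\sum_{h\text{ forward}}\beta_hB_h.$$

The observer knows all these quantities, and $Q\in V_0$.

**Lemma 5.2** *Let $\mathcal B$ be a set of unit vectors in $\mathbf R^r$ that depends measurably on the observer's data. Suppose that $\mathcal B$ is empty unless $\|\beta\|^2\le1/r$, and that always $\mu_Q(\mathcal B)\le\pi_0$. Then*

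$$\mathbb P(u_j\in\mathcal B)\le r^{CT}\pi_0.$$

*Proof* Let $\mathbb P'$ be the law of the same experiment with one change: $U_j$ is uniform on the whole unit sphere of $V_0$, independently of $u_j$. The density $d\mathbb P/d\mathbb P'$ is the indicator that $U_j$ lies in the cap around $\hat u_j$, divided by the measure of that cap. Under $\mathbb P'$, the vector $u_j$ is independent of the observer's data.

Under $\mathbb P'$ and given the other $U_k$, the law of $(U_j,R)$ is invariant under the orthogonal maps of $V$ that fix $e$ and those $U_k$. Such maps preserve $\Gamma$. So, given also $\Gamma$, the map $R$ is uniform among those with the known values on $\mathcal E_j$. Lemma 2.2 yields the following description of $\mathbb P'$.

- (a) At a backward step, $B_h$ is determined by the past. The number $\beta_h$ is $(1-\sum_{h'<h}\beta_{h'}^2)^{1/2}$ times a coordinate of a uniform unit vector in dimension $n-h+1$.
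- (b) At a forward step, $\beta_h$ is determined by the past. The vector $B_h$ is uniform on the unit sphere of a subspace of dimension $n-h+1$.
- (c) Given all the data, $U_j=\sum_h\beta_hB_h+\rho\zeta$, where $\rho^2=1-\|\beta\|^2$ and $\zeta$ is a uniform unit vector of $V_0$ orthogonal to all $B_h$.

For the first $N-1$ steps, which together reveal row $j$ of $\Gamma$, statement (a) follows directly from the uniformity of $U_j$.

Let $k$ be the number of steps, and assume $\|\beta\|^2\le1/r$. If $U_j$ lies in the cap, then $\rho\zeta$ is within $r^{-3}$ of the line spanned by the corresponding projection of $\hat u_j$. By (c) and Lemma 2.1(iv), the conditional expectation of $d\mathbb P/d\mathbb P'$, given the data and $u_j$, is at most

$$\frac{(r^{-3}/\rho)^{n-k-1}}{(r^{-3})^{n-1}/(\pi n)}\le r^{CT}\exp(n\|\beta\|^2/2).$$

Here we used $n\|\beta\|^4\le1$. Since $\|U_j-\hat u_j\|\le2r^{-3}$ on the cap, this conditional expectation vanishes unless

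$$n\sum_{h\text{ forward}}\beta_h^2\le n\sum_{h\text{ forward}}\beta_h\langle B_h,\hat u_j\rangle+1.$$

It is therefore at most $r^{CT}\Phi(u_j)$, where

$$\Phi(u):=\prod_{h\text{ backward}}\exp\Big(\frac{n\beta_h^2}2\Big)\prod_{h\text{ forward}}\exp\Big(n\beta_h\langle B_h,\hat u\rangle-\frac{n\beta_h^2}2\Big).$$

As a function of $u$, $\Phi$ is proportional to $\exp(u^TQu)$. Integrating first over $u_j$, we get

$$\mathbb P(u_j\in\mathcal B)\le r^{CT}\pi_0\;\mathbb E'\big[\Phi(u_j)\,\mathbf 1\{\|\beta\|^2\le1/r\}\big].\tag{9}$$

To estimate the expectation, fix $u_j$ and multiply factor $h$ of $\Phi$ by the indicator of $\sum_{h'\le h}\beta_{h'}^2\le1/r$. By (a) and Lemma 2.1(iii), a backward factor has conditional expectation at most

$$2r\int_{|t|\le r^{-1/2}}\exp\big((7T+3)t^2/2\big)\,dt\le Cr.$$

By (b) and Lemma 2.1(i), a forward factor has conditional expectation at most $\exp(7T/r)\le C$. So the expectation in (9) is at most $(Cr)^{7T}$. □

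**Lemma 5.3** *Outside a negligible event, $\mathcal G_i$ implies*

$$\|\beta\|\le C\delta/\sqrt r,\qquad\|Q\|_\infty\le C\delta r.$$

*If there is a further round and $F:=\operatorname{span}(p_1,\dots,p_{i+1})$, then $\mathcal G_i$ also implies $\|\Pi_FQ\|=o(r^{3/2})$.*

*Proof* We have $\|\beta\|=\|\Pi_{\mathcal E_j+Y_i}\xi_j\|$. On $\mathcal G_0$, $\|\Pi_{\mathcal E_j}\xi_j\|\le2\sqrt N\omega=o(r^{-1/2})$. Lemmas 4.1 and 5.1 give $\|\Pi_{Y_i}\xi_j\|\le C\delta/\sqrt r$. By Lemma 2.3, $\|\beta\|\le C_1\delta/\sqrt r$ for an absolute constant $C_1$.

For the second bound, condition on all of $U_1,\dots,U_N$ and keep only the steps $h$ with $\sum_{h'\le h}\beta_{h'}^2\le C_1^2\delta^2/r$. Whether a forward step is kept is known before $B_h$ is revealed. At such a step, $R$ is known on $\mathcal E+\operatorname{span}(\bar v_{h'}:h'<h)$. The projection of $\bar v_h$ onto this space has norm

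$$|\beta_h|\Big(1-\sum_{h'<h}\beta_{h'}^2\Big)^{-1/2}\le2|\beta_h|.$$

By Lemma 2.2, $B_h=B_h'+\rho_h\zeta_h$. Here $B'_h$ and $\rho_h\in[0,1]$ are determined by the past, $\|B_h'\|\le2|\beta_h|$, and $\zeta_h$ is conditionally uniform on the unit sphere of a subspace of dimension at least $n/2$.

The sum $\sum\beta_hB_h'$ has norm at most $C\delta^2/r$. For $X:=\sum\beta_h\rho_h\zeta_h$ and a unit vector $u\in\mathbf R^r$, repeated use of Lemma 2.1(i) gives

$$\mathbb E\exp(t\,u^TXu)\le\exp\big(Ct^2\delta^2/(rn)\big)\qquad(t\in\mathbf R).$$

A $\frac14$-net of the sphere of $\mathbf R^r$ now shows that $\|X\|_\infty\le C\delta/\sqrt n$ outside a negligible event. On $\mathcal G_i$ all steps are kept, so $\|Q\|_\infty\le C\delta r$.

For the last bound, observe that a forward vector $v_h$ is orthogonal to all of $y_1,\dots,y_{i+1}$. Thus $Rv_h\perp F$. Lemma 2.3 gives $\|\bar v_h-v_h\|\le4\|\Pi_{\mathcal E}v_h\|$. By Lemma 5.1,

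$$\|\Pi_FQ\|\le2n\|\beta\|\Big(\sum_{h\text{ forward}}\|\bar v_h-v_h\|^2\Big)^{1/2}=o(r^{3/2}).\qquad\square$$

The last estimate is the reason for closing the answers under $\mathcal J$. It removes the term of order $\delta$ from Lemma 2.4 and leaves one of order $\delta^2$. This allows (8) to be maintained by induction.

### 5.3 The Chain Stays Hidden

**Theorem 5.1** *For every player, outside a negligible event, $\mathcal G_0$ implies $\mathcal G_i$ for all $i\le T-2$.*

*Suppose moreover that, after a given round $i$, the player names a vector $b\in V$ and a linear map $D$ with $\|D\|\le1$. Let $\bar D$ be the mean of $\langle\hat u,D\hat u\rangle$ for uniform $u$. Outside a negligible event, $\mathcal G_0$ implies that, for all hidden $j$ and all $k\ne j$,*

$$|\langle b,U_j\rangle|\le\frac{C\delta\|b\|}{\sqrt r},\qquad|\langle U_k,DU_j\rangle|\le\frac{C\delta}{\sqrt r},\qquad|\langle U_j,DU_j\rangle-\bar D|\le C\sqrt\delta.\tag{10}$$

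*Proof* The event $\mathcal G_i$ and the conclusions of Lemma 5.3 are determined by the observer's data. In each use of Lemma 5.2 we take $\mathcal B$ to be empty if one of them fails.

Let $F\subset V_0$ be a subspace of dimension at most $T$ that is known to the observer. Apply Lemma 2.4 with $\vartheta=C\delta$ and $\tau=\delta^2\sqrt r$, and then Lemma 5.2. Since $r^{CT}\le\exp(Cc_0\sqrt r)$, the resulting probability is negligible when $c_0$ is small compared with $\delta^2$. So, outside a negligible event, $\mathcal G_i$ implies

$$\|\Pi_FU_j\|\le C\|\Pi_FQ\|/r^2+C\delta^2/\sqrt r.\tag{11}$$

Take $F=\operatorname{span}(p_1,\dots,p_{i+1})$. By Lemma 5.3, the right-hand side is at most $C\delta^2/\sqrt r$. This is at most $\sqrt\eta\,\delta/\sqrt r$ when $\delta$ is small compared with $\sqrt\eta$. Thus (8) holds after round $i+1$ for the indices hidden after round $i$. For the other indices, $\langle p_{i+1},U_j\rangle=0$.

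Next, condition on all $U_j$ and on the first $i$ rounds, and put $\hat Y:=Y_i+\mathcal E$. Since $y_{i+1}\perp Y_i$, inequality (8) and Lemma 2.3 give $\|\Pi_{\hat Y}y_{i+1}\|=o(1)$. The remaining component of $y_{i+1}$ has a uniform direction in $\hat Y^\perp$. On this invariant space, $J$ is a nilpotent partial isometry of rank $m-O(T)$. By Lemma 2.1(ii), outside a negligible event,

$$\|Jy_{i+1}\|^2=\eta+o(1),\qquad\|J^Ty_{i+1}\|^2=\eta+o(1),\qquad\langle y_{i+1},Jy_{i+1}\rangle=o(1).$$

Hence $y_{i+1}$ is balanced. A union bound over $i$ and $j$ proves the first assertion.

Since $\|Q\|\le\sqrt r\|Q\|_\infty\le C\delta r^{3/2}$, the right-hand side of (11) is at most $C\delta/\sqrt r$ for every $F$. Taking the lines spanned by $\Pi_{V_0}b$ and by $\Pi_{V_0}D^TU_k$ gives the first two bounds in (10).

Finally, $\mu_Q$ has density at most $\exp(C\delta r)$ with respect to the uniform distribution, and $u\mapsto\langle\hat u,D\hat u\rangle$ is $C$-Lipschitz. By Lemma 2.1(ii), a deviation from $\bar D$ by a large multiple of $\sqrt\delta$ has $\mu_Q$-measure at most $\exp(-\delta r)$. Lemma 5.2 gives the third bound. □

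## 6 Analysis of Newton Systems

### 6.1 Approximate Solutions

A Newton system can be ill-conditioned on the directions that are already known. We eliminate these directions exactly and show that the remaining iteration is a contraction.

**Lemma 6.1** *Suppose that, after round $i$, the player names $D$ and $b$ with $\|D\|\le1-1/r$ and $\|b\|\le2$, and that at least $C\log r$ rounds remain. In that many rounds the player can compute a vector which, on $\mathcal G_0$ and outside a negligible event, is within $r^{-20}$ of the solution of*

$$p=b+DA_0p.$$

*The same holds for $A_0^T$.*

*Proof* Put

$$Y^*:=Y_i+\operatorname{span}(f_0,\dots,f_i,g_1,\dots,g_{i+1}),\qquad S:=RY^*.$$

The space $Y^*$ is $\mathcal J$-invariant, and the player knows $R$ on it. So the player knows

$$H:=(I-DA_0\Pi_S)^{-1},\qquad D':=\Pi_{S^\perp}HD\,\Pi_{S^\perp}.$$

Clearly $\|H\|\le r$. We claim that $\|D'\|\le1$. For $z\in S^\perp$, the vector $w:=HDz$ satisfies $w=D(z+A_0\Pi_Sw)$. The two terms in parentheses are orthogonal, so $\|w\|^2\le\|z\|^2+\|\Pi_Sw\|^2$. This proves the claim.

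With $A':=A_0\Pi_{S^\perp}$, the equation becomes $p=Hb+HDA'p$, and

$$(HDA')^k=HDA'(D'A')^{k-1}.$$

Let $F_1$ and $F_2$ be the ranges of $A'^T$ and $A'$. We will show that

$$\|\Pi_{F_1}D'\Pi_{F_2}\|\le\tfrac12.\tag{12}$$

Then $\|(HDA')^k\|\le r2^{1-k}$. So $C\log r$ terms of the Neumann series suffice, and each term costs one round.

Put $\hat Y:=Y_i+\mathcal E$. Then $(Y^*)^\perp$ is the orthogonal sum of the invariant spaces $\hat Y^\perp$ and $\Pi_{(Y^*)^\perp}\mathcal E$. Consequently, unit vectors of $F_1$ and $F_2$ have the forms $\Pi_{S^\perp}R(a+v)$ and $\Pi_{S^\perp}R(a'+v')$, where

$$a\in\operatorname{span}(f_{i+1},\dots,f_{T-1}),\quad a'\in\operatorname{span}(g_{i+2},\dots,g_T),\quad v\in J^T\hat Y^\perp,\quad v'\in J\hat Y^\perp.$$

By Lemmas 2.3 and 5.1, all four vectors have norm at most 2 on $\mathcal G_i$. We must bound $\langle R(a+v),D'R(a'+v')\rangle$.

By Lemma 4.1,

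$$\langle Ra,D'Ra'\rangle=\sum_{k,j}a_ka_j'\langle U_k,D'U_j\rangle+o(1).$$

The vector $a'$ is supported on hidden indices, so (10) applies to $D'$. The terms with $k\ne j$ contribute at most $CN/\sqrt r=o(1)$. Since $\langle a,a'\rangle=0$, the terms with $k=j$ contribute at most $C\sqrt\delta$.

For the three remaining products, condition on all $U_j$ and on the first $i$ rounds. In each product the two arguments of $R$ are orthogonal, and at least one lies in $\hat Y^\perp$. Fix unit arguments and condition on the image of the other one. By Lemmas 2.2 and 2.1(i), the product exceeds $t$ in absolute value with probability at most $2\exp(-nt^2/4)$. The arguments range over spaces of dimension at most $m$. Taking $\frac14$-nets bounds all three products uniformly by $C\sqrt\eta$, outside a negligible event.

The left-hand side of (12) is thus at most $C\sqrt\eta+C\sqrt\delta+o(1)\le\frac12$. For $A_0^T$, the spaces $F_1,F_2$ exchange roles, and we apply the same estimate to the transpose of the corresponding map $D'$. □

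### 6.2 Exact Solutions

We now use the term $\sigma G$ in (5) to pass from approximate to exact answers. Fix $A_0$. Distances between distributions are in total variation.

A *history* $\mathcal H$ is a list of queries and answers. Let $X$ and $X'$ be the spans of the vectors $p$ in its direct and transposed answers, respectively. Let $\nu_{\mathcal H}$ be the Gaussian law of $A$ conditioned on the linear equations $Ap=z$ and $A^Tp=z$ in $\mathcal H$, with the vectors regarded as fixed. This is the law of

$$\bar A+\sigma\Pi_{X'^\perp}G\,\Pi_{X^\perp}.$$

The map $\bar A-\gamma A_0$ can be computed from $\mathcal H$ and the restrictions $A_0|_X$ and $A_0^T|_{X'}$. We call $\mathcal H$ *regular* if $\|\bar A-\gamma A_0\|\le4\sigma r$. Every true history is regular when $\|G\|\le2r$.

Consider a further direct query $(D,b)$; transposed queries are symmetric. The answers for right-hand sides in $(I-DA)X$ are already known. So we may assume that $b$ is a unit vector orthogonal to this space. Writing $p_\perp:=\Pi_{X^\perp}p$, we then have, whenever $\|A\|\le1$,

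$$1=\langle b,(I-DA)p_\perp\rangle\le2\|p_\perp\|.\tag{13}$$

An answer is determined by $z$, since $p=b+Dz$. It lies in the affine space

$$Z:=\{z:\ z-\bar A(b+Dz)\in X'^\perp\}.$$

For a regular history, $Z$ has dimension $d:=\dim X'^\perp$. Let $Z_0$ be its direction space.

**Lemma 6.2** *Let $\mathcal H$ be regular, let $A\sim\nu_{\mathcal H}$, and let $z$ be the answer.*

- (i) *Redrawing $A$ from $\nu_{\mathcal H,z}$ changes the law of $(z,A)$ by $O(r^{-4})$.*
- (ii) *If $v\in Z_0$ and $\|v\|\le r^{-13}$, then the laws of $z$ and $z+v$ are within $O(r^{-4})$.*

*Proof* Let $\Omega$ be the set of maps consistent with $\mathcal H$ that satisfy $\|A-\bar A\|\le5\sigma r$. On $\Omega$ we have $\|A\|\le1-1/r$, so the solution $p$ is within $5\sigma r^3$ of the solution $\bar p$ for $\bar A$. By (13), the unit vector $w:=\bar p_\perp/\|\bar p_\perp\|$ satisfies $\langle w,p\rangle\ge\frac13$ on $\Omega$.

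Write $A=A_1+\sigma gw^T$, where $g$ is standard normal in $X'^\perp$ and independent of $A_1$. For fixed $A_1$, the map $g\mapsto z$ has on $\Omega$ the inverse

$$g=\frac{z-A_1p}{\sigma\langle w,p\rangle},\qquad\text{with}\qquad dg=\frac{(I-AD)\,dz}{\sigma\langle w,p\rangle}.$$

Let $\kappa(A)$ be the absolute determinant of $I-AD:Z_0\to X'^\perp$. Let $\phi_t$ be the density of $N(0,t^2I)$ on $X'^\perp$. With respect to $dz$ and the law of $A_1$, the pair $(z,A_1)$ has on $\Omega$ the density

$$\kappa(A)\,\phi_1(g)\,(\sigma\langle w,p\rangle)^{-d}.$$

For fixed $z$, the last two factors give the disintegration of $\nu_{\mathcal H}$ along the linear map $A\mapsto Ap$, at the value $z$. So, on $\Omega$, the law of $(z,A)$ is

$$\kappa(A)\,\phi_{\sigma\|p_\perp\|}(z-\bar Ap)\,dz\;\nu_{\mathcal H,z}(dA).\tag{14}$$

Since $d\le r^2$ and $\|(I-\bar AD)^{-1}\|\le r$, we have $\kappa(A)=(1+O(r^{-4}))\kappa(\bar A)$ on $\Omega$.

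Put

$$\rho(z):=\kappa(\bar A)\,\phi_{\sigma\|p_\perp\|}(z-\bar Ap),\qquad Z(a):=\{z\in Z:\|z-\bar Ap\|\le a\sigma r\|p_\perp\|\}.$$

Outside a negligible event, $A\in\Omega$ and $z\in Z(2)$. Conversely, for every $z\in Z(3)$, the mean of $\nu_{\mathcal H,z}$ is within $3\sigma r$ of $\bar A$, so this measure gives negligible mass to the complement of $\Omega$. By (14), the law of $(z,A)$ is therefore within $O(r^{-4})$ of

$$\mathbf 1_{Z(a)}(z)\,\rho(z)\,dz\;\nu_{\mathcal H,z}(dA)$$

for both $a=2$ and $a=3$. This proves (i).

On $Z(3)$, inequality (13) holds, and differentiation gives $\|\nabla\log\rho\|\le Cr/\sigma=Cr^9$. If $z\in Z(2)$, the segment from $z$ to $z+v$ lies in $Z(3)$. Hence $\rho(z+v)=(1+O(r^{-4}))\rho(z)$, which proves (ii). □

**Lemma 6.3** *There is an absolute constant $c_1>0$ with the following property. For every method of Fig. 1 with $t\le c_1T/\log r$ iterations, there is a player who produces an output $(x,s)$ within $T-2$ rounds. The joint law of this output and $(U_1,\dots,U_N)$ is within $O(r^{-3})$ of the corresponding law for the method applied to (5).*

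*Proof* The player runs the method and answers each direct query as follows. Transposed queries are treated symmetrically.

1. Draw a fresh $A\sim\nu_{\mathcal H}$ in the form $A=\gamma A_0+E$, with $E$ known explicitly. Stop if $\mathcal H$ is not regular or $\|E\|>6\sigma r$.
2. Rewrite (4) as $p=b_1+D_1A_0p$, where $b_1:=(I-DE)^{-1}b$ and $D_1:=\gamma(I-DE)^{-1}D$. Here $\|b_1\|\le2$ and $\|D_1\|\le1-1/r$.
3. Use Lemma 6.1 and one more round to approximate $z=Ap$. Project the approximation onto $Z$, obtaining $\tilde z$.
4. Answer with $\tilde z+r^{-15}g$, where $g$ is standard normal in $Z_0$. Use one round to apply $A_0$ to the corresponding vector $p$, so that step 1 can be repeated.

Each query takes $O(\log r)$ rounds. By Lemmas 4.1 and 6.1, all approximations satisfy $\|\tilde z-z\|\le r^{-20}$, except with total probability $O(r^{-3})$.

Now fix $U_1,\dots,U_N$ and $R$. Stop every process as soon as its history is not regular; this changes the true process negligibly. We modify the true process in three stages, one query at a time.

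First, redraw $A$ from $\nu_{\mathcal H}$ before each query. By Lemma 6.2(i), this costs $O(r^{-4})$ per query. The event $\|E\|>6\sigma r$ is negligible for such a draw.

Second, add $r^{-15}g$ to each answer. By Lemma 6.2(ii), this also costs $O(r^{-4})$ per query.

Third, replace $z$ by $\tilde z$. When the approximation is accurate, this moves the center of the added Gaussian by at most $r^{-5}$ standard deviations, at a cost of $O(r^{-5})$.

The result is the player's process. Since $t\le r$, the total change is $O(r^{-3})$. □

## 7 Iteration Bounds

**Theorem 7.1** *There are absolute constants $c>0$ and $r_0$ such that the following holds for every irreducible symmetric cone of rank $r\ge r_0$. There is a distribution on centered, strictly monotone problems (1), with $\|M\|,\|M^{-1}\|\le4$, on which every method of Fig. 1 with*

$$t\le\frac{c\sqrt r}{\log^2r}$$

*iterations outputs a halving point with probability at most $1/r$.*

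*Proof* First let $V=\mathbf S^r$, and take the hard distribution. We prove the claim with $0.51r$ in place of $r/2$ in (2). By Lemmas 4.1 and 4.2, the probability of success exceeds that of (6) by at most $O(r^{-3})$. By Lemma 6.3, we may replace the method by a player at a further cost of $O(r^{-3})$.

When the player finishes, the indices $N-1$ and $N$ are still hidden. Apply Theorem 5.1 with $b=x+s$. Except with probability $O(r^{-3})$, the inequality $\|x+s\|\le2r$ implies

$$|\langle U_j,x+s\rangle|\le2C\delta\sqrt r<\sqrt r/6\qquad(j=N-1,N).$$

Thus (6) has probability $O(r^{-3})$, which proves the real case.

Now let $V$ consist of complex or quaternionic Hermitian matrices. The orthogonal projection $\Pi$ onto $\mathbf S^r$ takes real parts and preserves positive semidefiniteness. Extend $A$ by zero on the orthogonal complement of $\mathbf S^r$, so that $M$ is the identity there. A query $(D,b)$ to the extended problem is answered by the single query $(\Pi D\Pi,\Pi b)$ to the real problem.

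Let $(x,s)$ be a halving point, and let $x',s'$ be its components orthogonal to $\mathbf S^r$. Then $\|s'-x'\|\le1/100$, so $\langle x',s'\rangle\ge-\frac14\|s'-x'\|^2\ge-1$. Hence $(\Pi x,\Pi s)$ has gap at most $0.51r$ and residual at most $1/100$, and the real case applies. □

**Corollary 7.1** *Let $\mathcal K$ be irreducible of rank $r\ge r_0$, and let $0<\varepsilon\le r/2$. Suppose that a randomized algorithm accesses $M$ only through the queries of Sect. 3. Suppose also that, on every centered, strictly monotone problem, it finds with probability at least $2/3$ a pair in $\mathcal K\times\mathcal K$ with gap at most $\varepsilon$ and residual at most $1/100$. Then on some such problem its expected number of queries is $\Omega(\sqrt r/\log^2r)$.*

*Proof* If the expectation is at most $t$ on every problem, stop the algorithm after $\lceil3t\rceil$ queries. By Markov's inequality it still succeeds with probability at least $1/3$. Now apply Theorem 7.1. □

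Table 1 compares this bound with those of Lesaja and Roos.

**Table 1** Number of Newton systems for centered problems over an irreducible cone, $\varepsilon\le r/2$

| Method | Bound |
|---|---|
| Small-update kernel-based IPM [1] | $O(\sqrt r\log\frac r\varepsilon)$ |
| Best large-update kernel-based IPM in [1] | $O(\sqrt r\log r\log\frac r\varepsilon)$ |
| Every method of Fig. 1 | $\Omega(\sqrt r/\log^2r)$ |

For $r^{-O(1)}\le\varepsilon\le r/2$, the small-update method is therefore within a factor $O(\log^3r)$ of the best possible method of Fig. 1. No kernel function, step-size rule, monotone scaling or use of randomness can lower the exponent $\frac12$ within this class.

## 8 Concluding Remarks

We have shown that, over irreducible symmetric cones, the randomized complexity of halving the gap of a monotone SCLCP is $\sqrt r$ Newton systems, up to logarithmic factors. The algorithm need not stay feasible, follow a path or reduce a barrier function, and the hard matrices have condition number at most 16.

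Several questions remain. Our bound loses one logarithm in Lemma 5.2 and one in Lemma 6.1, and it does not grow with $\log(1/\varepsilon)$. The proof relies on the continuum of primitive idempotents of an irreducible cone, so it gives no bound for the non-negative orthant. Lemma 6.1 uses the small relative rank of $A_0$. The Cayley transform of a skew-symmetric map is orthogonal, so linear optimization would need a different argument. Finally, the model counts each right-hand side separately and excludes systems in which $M$ occurs more than once, such as those with matrix $M^TH_1M+H_2$. It would be interesting to know whether such systems allow a smaller exponent for randomized methods.
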